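# Sharp Failure Probability Bounds from Two Buffered Probabilities for Log-Concave Tails

Claude

*Autonomous unpublished manuscript*

**Abstract** The $p$th power of the higher-moment buffered probability $\bar P_p$ is an upper bound on the failure probability $P$, and it worsens as the order $p$ grows. We ask whether the higher orders can nevertheless be used to tighten the first-order bound $\bar P$. They can, if the loss has a log-concave tail and the threshold lies strictly between its mean and its essential supremum. In this setting, we prove that $\bar P_p^{\,p}$ is log-concave in $p$, and that any two orders $1\leqslant r<p$ combine into an upper bound on $P$ that is strictly smaller than either. When $\bar P_r^{\,r}\leqslant e^{-p}$, this bound is best possible, and for $r=1$ we determine all compatible values of $P$. We also obtain closed-form bounds with optimal exponents, such as $P\leqslant \bar P\,(\bar P/\bar P_2^{\,2})^{1/(1-\log 2)}$. If the loss also lies in the Gumbel domain of attraction, the new bounds are asymptotically exact, whereas $\bar P$ is asymptotically too large by the factor $e$.

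**Keywords** Buffered Probability, Risk Measures, Chance Constraints, Increasing Failure Rate

**Mathematics Subject Classification** 60E15, 90C15, 90B25

## 1 Introduction

Reliability requirements are usually stated in terms of the probability $P(X;x)$ that a random loss $X$ exceeds a threshold $x$. In optimization, this probability is often replaced by the buffered probability of exceedance (bPOE), $\bar P(X;x)$ [10,18]. The replacement is safe but conservative. For exponential losses, and asymptotically for normal losses, bPOE overstates small failure probabilities by the factor $e$ (cf. [9]).

In [7], Kouri used the Higher-Moment Coherent Risk (HMCR) measures of [8] to define buffered probabilities $\bar P_p(X;x)$ of every order $p\geqslant1$. For $p>1$, these admit smooth reformulations, at the price of further conservatism:
$$P(X;x)\leqslant \bar P(X;x)\leqslant \bar P_2(X;x)^2\leqslant \bar P_3(X;x)^3\leqslant\cdots.$$
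This chain suggests that higher orders are of no use for bounding $P(X;x)$ once $\bar P(X;x)$ is known. We ask whether the chain can be read backward. *Does a gap between two buffered probabilities force a gap between them and the failure probability, and how large must it be?*

Without a shape assumption, it does not (Remark 1). We therefore consider losses with log-concave tails, known in reliability theory as losses with increasing failure rate. The quantities $B_p=\bar P_p^{\,p}$ were studied earlier by Pinelis as optimal tail bounds [12,13,14]. For log-concave tails, his comparison theorems give
$$B_r\leqslant B_p\leqslant \frac{c_p}{c_r}B_r\quad(0\leqslant r<p),\qquad c_p:=\Gamma(p+1)\Big(\frac ep\Big)^p,\tag{1}$$
where $B_0=P$ and $c_0=1$. These inequalities are sharp, but they relate only two orders at a time. The best upper bound on $P$ that they extract from the orders $p\geqslant1$ is $\bar P$ itself. Sharp bounds in terms of ordinary moments are also known, from [1] to the recent works [6,16]. A bound based on the mean and variance must allow for an exponential tail, so its relative error in a normal tail is unbounded.

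We determine the sharp upper bound on $P$ in terms of two orders (Theorem 1, with sharpness for $B_r\leqslant e^{-p}$). For log-concave tails and $\mathbb E[X]<x<\operatorname{ess\,sup}[X]$, it implies
$$P(X;x)\leqslant \bar P(X;x)\left(\frac{\bar P(X;x)}{\bar P_p(X;x)^p}\right)^{1/(\log c_p-1)},\qquad p>1,\tag{2}$$
and the exponent cannot be increased (Theorem 2). Thus, at a given bPOE, a *larger* higher-moment bPOE certifies a *smaller* failure probability. For a standard normal loss and $x=3$, bPOE exceeds the failure probability by about 162%. With $p=2$, the bound (2) exceeds it by about 8% and the bound of Theorem 1 by about 4%.

Our proofs use sign changes and piecewise exponential comparison laws, which are classical tools for moment problems [1,4]. Borell's reverse Lyapunov inequality [3] is a three-order result of a similar kind for ordinary moments. The additional difficulty here is that each $B_p$ is a moment about its own optimized base point, which moves with the order and with the law. We handle this by comparing infinitesimally close orders.

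After fixing notation, we prove concavity in the order and identify the extremal losses. We then derive the bounds, evaluate them for a normal loss, and turn them into convex constraints for optimal design.

## 2 Notation and Definitions

We write $P(X;x):=\mathbb P(X>x)$ and $(\cdot)_+:=\max\{0,\cdot\}$. The HMCR measure of order $p\geqslant 1$ and confidence level $\beta\in(0,1)$ is
$$\bar Q_p(X;\beta):=\inf_{\eta\in\mathbb R}\Big\{\eta+\frac1{1-\beta}\|(X-\eta)_+\|_p\Big\}.$$
We call a threshold $x$ *admissible* if $\mathbb E[X]<x<\operatorname{ess\,sup}[X]$. For such $x$, the number $\bar P_p(X;x)\in(0,1)$ is defined by $\bar Q_p(X;1-\bar P_p(X;x))=x$, and $\bar P:=\bar P_1$. For all $p>0$ and $x\in\mathbb R$, we set
$$B_p(X;x):=\inf_{a>0}\mathbb E[(a(X-x)+1)_+^p].\tag{3}$$
By [7, Prop. 6], if $p\geqslant1$, $X\in L^p$ and $x$ is admissible, then the infimum is attained and $B_p(X;x)=\bar P_p(X;x)^p$. The substitution $\eta=x-1/a$ shows that, for every $x$,
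$$B_p(X;x)<(1-\beta)^p\iff \bar Q_p(X;\beta)<x.\tag{4}$$

We denote by $\mathcal L$ the set of random variables $X$ with finite moments of all orders for which $P(X;\cdot)$ is log-concave on $\mathbb R$. It contains every random variable with a log-concave density. It is closed under independent sums and under maxima of independent, identically distributed members [2].

A *profile* is a nonincreasing log-concave function $S:\mathbb R\to[0,\infty)$ with $S(0)=1$ and $S(y)\to0$ as $y\to\infty$. Profiles decay at least exponentially, so
$$F_p(S;t):=\int_0^\infty pu^{p-1}S(t(u-1))\,\mathrm du,\qquad p,t>0,$$
is finite and is smooth in $p$. If $X\in\mathcal L$ and $x$ is admissible, then $S(y):=P(X;x+y)/P(X;x)$ is a profile. Taking $a=1/t$ in (3) gives
$$B_p(X;x)=P(X;x)\min_{t>0}F_p(S;t),\qquad p\geqslant1.\tag{5}$$

For any profile, $G_p(t):=\int_0^\infty pv^{p-1}S(v-t)\,\mathrm dv$ is continuous on $\mathbb R$ and equals $t^pF_p(S;t)$ for $t>0$. When $p>1$, Fubini's theorem gives $G_p(t)=p\int_{-\infty}^tG_{p-1}(s)\,\mathrm ds$. Hence $t\,\partial_tF_p=p(F_{p-1}-F_p)$, and
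$$t\text{ minimizes }F_p(S;\cdot)\quad\Longrightarrow\quad F_{p-1}(S;t)=F_p(S;t),\qquad p>1.\tag{6}$$

Finally, we repeatedly use Chebyshev's covariance inequality: two nondecreasing functions of the same random variable have nonnegative covariance.

## 3 Concavity in the Order

We begin with the dependence of $B_p$ on $p$. The proof combines convexity of the perspective function with Prékopa's theorem [17] that marginals of log-concave functions are log-concave. The same combination is used for a different purpose in [5].

**Proposition 1** *Let $X\in\mathcal L$. Then $(p,x)\mapsto B_p(X;x)$ is log-concave on $(0,\infty)\times\mathbb R$. Moreover, $p\mapsto\bar Q_p(X;\beta)$ is concave on $[1,\infty)$ for every $\beta\in(0,1)$.*

*Proof* Writing $a=1/(p\sigma)$ in (3), we obtain
$$B_p(X;x)=\inf_{\sigma>0}\int_{\mathbb R}e^v\,P\big(X;\,x+\sigma p(e^{v/p}-1)\big)\,\mathrm dv.$$
The function $pe^{v/p}$ is jointly convex in $(p,v)$, and $\log P(X;\cdot)$ is concave and nonincreasing. The integrand is therefore log-concave in $(p,x,v)$, and the integral is log-concave in $(p,x)$. An infimum of log-concave functions is log-concave, which proves the first claim.

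By (4), the hypograph of $p\mapsto\bar Q_p(X;\beta)$ is $\{(p,x):p\geqslant1,\ \log B_p(X;x)\geqslant p\log(1-\beta)\}$. This set is convex. □

In particular, $p\mapsto B_p(X;x)$ is continuous when $x$ is admissible, since $B_p(X;x)\geqslant P(X;x)>0$.

## 4 Extremal Losses

The extremal losses have a failure rate that is constant on each side of the threshold and jumps at the threshold. For $0<m\leqslant1$, define
$$S_m(y):=\begin{cases}e^{-y}&\text{if }y\leqslant0,\\ e^{-y/m}&\text{if }y>0,\end{cases}\qquad k_p(m):=\inf_{t>0}F_p(S_m;t).$$
We split the integral at $u=1$ to get $F_p(S_m;p\lambda)=L(\lambda)+R(m/\lambda)$, where
$$L(\lambda):=\int_0^1pu^{p-1}e^{p\lambda(1-u)}\,\mathrm du,\qquad R(\rho):=\int_1^\infty pu^{p-1}e^{-p(u-1)/\rho}\,\mathrm du.$$
The dependence of $L$ and $R$ on $p$ is suppressed. Integration by parts gives
$$\lambda L'(\lambda)=p-p(1-\lambda)L(\lambda),\qquad \rho R'(\rho)=p-p(1/\rho-1)R(\rho).\tag{7}$$

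**Proposition 2** *The infimum defining $k_p(m)$ is attained at a unique point $t_p(m)$, and $t_p(m)\leqslant p$. The function $(p,m)\mapsto k_p(m)$ is smooth, with $\partial_mk_p>0$, $k_p(0+)=1$ and $k_p(1)=c_p$. For $p=1$, the number $\lambda=t_1(m)$ satisfies*
$$k_1(m)=e^\lambda,\qquad m=1-(1-\lambda)e^\lambda.\tag{8}$$

*Proof* The integral defining $F_p(S_m;t)$ is smooth in $(p,m,t)\in(0,\infty)^3$. Its second $t$-derivative is positive, and it tends to infinity as $t\downarrow0$ and as $t\uparrow\infty$. The minimizer is therefore unique, and it is smooth by the implicit function theorem. Consequently, the first derivatives of $k_p(m)$ in $p$ and $m$ equal those of $F_p(S_m;t)$ at the fixed point $t=t_p(m)$. This gives $\partial_mk_p>0$.

By (7), the minimizer $t=p\lambda$ satisfies $(1-\lambda)L(\lambda)=(\lambda/m-1)R(m/\lambda)$. If $\lambda>1$, the two sides have opposite signs. Hence $t_p(m)\leqslant p$.

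Since $L\geqslant1$, the choice $\lambda=\sqrt m$ shows that $k_p(0+)=1$. Minimizing $F_p(S_1;t)=\Gamma(p+1)e^tt^{-p}$ and $F_1(S_m;t)=(e^t-1+m)/t$ gives the remaining formulas. □

Both of our comparisons rest on the following standard sign-change argument.

**Proposition 3** *Let $r>1$ and let $\delta:(0,\infty)\to\mathbb R$ be measurable, bounded and exponentially decaying. Suppose that $\delta\geqslant0$ on an interval, that $\delta\leqslant0$ outside it, and that*
$$\int_0^\infty u^{r-2}\delta(u)\,\mathrm du=\int_0^\infty u^{r-1}\delta(u)\,\mathrm du=0.\tag{9}$$
*Then $\int_0^\infty u^{r-1}\log u\;\delta(u)\,\mathrm du\leqslant0$, with equality only if $\delta=0$ a.e.*

*Proof* Assume that $\delta$ is not a.e. zero, and let $u_1\leqslant u_2$ be the end points of the interval. By (9), no nonzero affine function times $\delta$ can have constant sign. This forces $0<u_1<u_2<\infty$.

Let $\ell$ be the affine function that agrees with $u\log u$ at $u_1$ and $u_2$. By strict convexity, $(u\log u-\ell(u))\delta(u)$ is nonpositive and not a.e. zero. Multiply by $u^{r-2}$, integrate and use (9). □

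We first compare the extremal profiles with each other.

**Proposition 4** *For $1\leqslant r<p$, the map $m\mapsto k_p(m)/k_r(m)$ is a continuous, strictly increasing bijection from $(0,1]$ onto $(1,c_p/c_r]$.*

*Proof* Fix $s>1$ and $m<m'$. Set $T_m(u):=S_m(t_s(m)(u-1))/k_s(m)$ and $\delta:=T_m-T_{m'}$. By (6), $\delta$ satisfies (9) with $s$ in place of $r$. The function $\log T_m-\log T_{m'}$ is positive at $u=1$ and affine on each side of $1$. Thus $\{\delta\geqslant0\}$ is an interval and $\delta$ is not a.e. zero. Proposition 3 gives
$$\partial_s\log k_s(m)-\partial_s\log k_s(m')=\int_0^\infty u^{s-1}(1+s\log u)\,\delta(u)\,\mathrm du<0.$$
Integrating over $s\in(r,p)$ proves strict monotonicity. Continuity and the range follow from Proposition 2. □

Next, we compare an arbitrary loss with the extremal family. At each order, the loss matches exactly one member of the family, and the matching parameter can move in only one direction.

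**Proposition 5** *Let $X\in\mathcal L$ and let $x$ be admissible. For each $p\geqslant1$, there is a unique $m(p)\in(0,1]$ with*
$$B_p(X;x)=k_p(m(p))\,P(X;x).$$
*The map $p\mapsto m(p)$ is nonincreasing on $[1,\infty)$.*

*Proof* Let $S$ be the profile in (5). We have $S\geqslant1$ on $(-\infty,0]$ and $S>0$ near $0$, so $\min_tF_p(S;t)>1$.

By log-concavity, $S(y)\leqslant e^{-hy}$ on $\mathbb R$ for some $h\geqslant0$. The case $h=0$ would give $P(X;x)=1$, which contradicts $x>\mathbb E[X]$. Therefore, $F_p(S;p/h)\leqslant F_p(S_1;p)=c_p$. Proposition 2 now shows that $m(p)$ exists and is unique. It is continuous in $p$ by Propositions 1 and 2.

Fix $r>1$, put $m:=m(r)$, and let $t$ minimize $F_r(S;\cdot)$. Define
$$T(u):=S(t(u-1)),\qquad T^\star(u):=S_m(t_r(m)(u-1)).$$
The definition of $m$ and (6) show that $\delta:=T-T^\star$ satisfies (9). The extended-valued function $\log T-\log T^\star$ vanishes at $u=1$ and is concave on each of $(0,1]$ and $[1,\infty)$. Hence $\{\delta\geqslant0\}$ is the union of two intervals containing $1$, and so it is an interval. By Proposition 3,
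$$\partial_pF_p(S;t)\big|_{p=r}\leqslant\partial_pF_p(S_m;t_r(m))\big|_{p=r}=\partial_pk_p(m)\big|_{p=r}.$$
Since $F_r(S;t)=k_r(m)$, it follows that, as $\varepsilon\downarrow0$,
$$k_{r+\varepsilon}(m(r+\varepsilon))\leqslant F_{r+\varepsilon}(S;t)\leqslant k_{r+\varepsilon}(m)+o(\varepsilon).$$
Because $\partial_mk$ is positive and continuous, $m(r+\varepsilon)\leqslant m(r)+o(\varepsilon)$. Thus the continuous function $m(\cdot)$ has a nonpositive upper right Dini derivative at every point of $(1,\infty)$. It is therefore nonincreasing on $[1,\infty)$. □

## 5 Bounds on the Failure Probability

We can now answer the question posed in the introduction.

**Theorem 1** *Let $1\leqslant r<p$. For numbers $0<A<A'\leqslant(c_p/c_r)A$, let $\hat m\in(0,1]$ be the unique solution of $k_p(\hat m)/k_r(\hat m)=A'/A$.*

*(a) If $X\in\mathcal L$ and $x$ is admissible, then $A=\bar P_r(X;x)^r$ and $A'=\bar P_p(X;x)^p$ lie in this range, and*
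$$\frac{A}{c_r}\leqslant P(X;x)\leqslant\frac{A}{k_r(\hat m)}<A.\tag{10}$$

*(b) Every pair $(A,A')$ in this range with $A\leqslant e^{-p}$ arises from some $X\in\mathcal L$ and admissible $x$ for which $P(X;x)=A/k_r(\hat m)$.*

*(c) If $r=1$, then (b) holds with any prescribed value of $P(X;x)$ in $[A/e,\,A/k_1(\hat m)]$.*

The lower bound in (10) and the restriction $A'\leqslant(c_p/c_r)A$ are cases of Pinelis's inequalities (1).

*Proof* (a) Bernoulli's inequality gives $(1+y)_+^p\geqslant(1+py/r)_+^r$, strictly for $y>0$. Applying it with $y=a(X-x)$ at the optimal $a$ for order $p$ shows that $A'>A$. By Propositions 2, 4 and 5,
$$\frac{A'}A=\frac{k_p(m(p))}{k_r(m(r))}\leqslant\frac{k_p(m(r))}{k_r(m(r))}\leqslant\frac{c_p}{c_r}.$$
Hence $\hat m\leqslant m(r)\leqslant1$. Now (10) follows from $P(X;x)=A/k_r(m(r))$.

(b) Take $x=0$. For $m\in(0,1]$ and $0<\pi<e^{-p}$, let $X_{m,\pi}\in\mathcal L$ have the tail $\min\{1,\pi S_m\}$. This tail equals $\pi S_m$ on a neighborhood of $[-p,\infty)$.

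For $1\leqslant s\leqslant p$, we have $t_s(m)\leqslant p$. Thus $a=1/t_s(m)$ is a local minimizer of the convex objective in (3) at order $s$, and hence a global one. We obtain
$$B_s(X_{m,\pi};0)=\pi k_s(m),\qquad1\leqslant s\leqslant p.\tag{11}$$
Choose $m=\hat m$ and $\pi=A/k_r(\hat m)$. The threshold is admissible because the loss is unbounded above and, by Jensen's inequality, $B_r<1$ forces a negative mean.

(c) The prescribed value is $\pi=A/k_1(m)$ for some $m\in[\hat m,1]$. Put $X:=X_{m,\pi}$ and $\lambda:=t_1(m)$. By (8), $P(X;-\lambda)=\pi e^\lambda=A$. For $\theta\geqslant0$, stretch the lower part of $X$ by setting
$$X^\theta:=X-\theta(-\lambda-X)_+.$$
This lowers the failure rate only to the left of $-\lambda$, so $X^\theta\in\mathcal L$ and $P(X^\theta;0)=\pi$.

The convex function $a\mapsto\mathbb E[(aX^\theta+1)_+]$ is differentiable for $a>0$ and does not depend on $\theta$ for $a\geqslant1/\lambda$. It is therefore still minimized at $1/\lambda$, and $B_1(X^\theta;0)=A$. In particular, $0$ is admissible.

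The function $(\theta,a)\mapsto\mathbb E[(aX^\theta+1)_+^p]$ is continuous on $[0,\infty)^2$, and its minimizers in $a$ satisfy $a\|X_+\|_p\leqslant1$. Hence $B_p(X^\theta;0)$ is continuous in $\theta$. At $\theta=0$, it equals $Ak_p(m)/k_1(m)\geqslant A'$. Letting first $\theta\uparrow\infty$ and then $a\downarrow0$ in the objective gives
$$\limsup_{\theta\uparrow\infty}B_p(X^\theta;0)\leqslant P(X;-\lambda)=A<A'.$$
The intermediate value theorem provides $\theta$ with $B_p(X^\theta;0)=A'$. □

Evaluating (10) requires solving a scalar equation. The next result gives a closed form.

**Theorem 2** *Let $X\in\mathcal L$, let $x$ be admissible and let $p>1$. Then*
$$\frac{\bar P_p(X;x)^p}{P(X;x)}\leqslant\left(\frac{\bar P(X;x)}{P(X;x)}\right)^{\log c_p},\tag{12}$$
*or equivalently, (2) holds. Equality holds if $X$ is standard exponential and $x>p$, so the exponent in (2) cannot be increased.*

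*Proof* Proposition 4 gives $c_p>c_1=e$, so (12) and (2) are equivalent. The equality case is (11) with $m=1$.

By Proposition 5, it suffices to prove $k_p(m)\leqslant c_p^\lambda$ whenever $m$ and $\lambda\in(0,1]$ are related by (8). Define
$$\rho=\rho(\lambda):=\frac m\lambda=\lambda\int_0^1se^{\lambda s}\,\mathrm ds.$$
The integral is convex in $\lambda$ and equals $1/2$ at $\lambda=0$ and $1$ at $\lambda=1$. Its logarithmic derivative is increasing and equals $2/3$ at $\lambda=0$. Therefore,
$$2\rho\leqslant\lambda+\lambda^2\leqslant2\lambda,\qquad\frac{\mathrm d\log\rho}{\mathrm d\log\lambda}\geqslant1+\frac{2\lambda}3.\tag{13}$$
We have $k_p(m)\leqslant L(\lambda)+R(\rho)$, and the right side equals $e^\lambda=c_1^\lambda$ at $p=1$. It is thus enough to show that
$$\partial_p\log\big(L(\lambda)+R(\rho)\big)\leqslant\lambda\,\partial_p\log c_p,\qquad p\geqslant1.\tag{14}$$

Let $\mathbb E_L$ and $\mathbb E_R$ denote expectations over $u$ under the normalized integrands of $L(\lambda)$ and $R(\rho)$. Set $j(u):=u\log u-u+1$. Substituting $v=u^p$ and using $\partial_p[p(v^{1/p}-1)]=-j(u)$, we find
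$$\alpha(\lambda):=\partial_p\log L(\lambda)=\lambda\,\mathbb E_L[j],\qquad\gamma(\rho):=\partial_p\log R(\rho)=\rho^{-1}\mathbb E_R[j].$$
We prove (14) from four estimates.

*Step 1: $\alpha(\lambda)\leqslant\lambda\alpha(1)$.* The function $j$ decreases on $(0,1)$. Hence $\partial_\lambda\mathbb E_L[j]=p\operatorname{Cov}_L(1-u,j)\geqslant0$, which gives the claim.

*Step 2: $\gamma(\rho(\lambda))\leqslant\lambda\gamma(1)$.* Under $\mathbb E_R$, the variable $z:=u-1$ has a density $n(z)\propto(1+z)^{p-1}e^{-pz/\rho}$ on $(0,\infty)$. For smooth $h$ with $h$ and $h'$ of polynomial growth, integration by parts gives
$$\frac p\rho\,\mathbb E_R[zh]=\mathbb E_R\Big[h+zh'+(p-1)\frac{z}{1+z}h\Big].\tag{15}$$
Take $h=j-\mathbb E_R[j]$. Since $j$ and $z/(1+z)$ both increase in $z$, we get $(p/\rho)\operatorname{Cov}_R(z,j)\geqslant\mathbb E_R[z\log u]$. Also, $z\log u-j=z-\log u$. With $N(z):=\int_z^\infty n(s)\,\mathrm ds$, it follows that
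$$\frac{\mathrm d\log\gamma}{\mathrm d\log\rho}=\frac p\rho\frac{\operatorname{Cov}_R(z,j)}{\mathbb E_R[j]}-1\geqslant\frac{\mathbb E_R[z-\log u]}{\mathbb E_R[j]}=\frac{\int_0^\infty\frac z{1+z}N(z)\,\mathrm dz}{\int_0^\infty\log(1+z)N(z)\,\mathrm dz}.\tag{16}$$
Simpson's rule overestimates $\int_1^{1+z}u^{-1}\,\mathrm du$, because the integrand has a positive fourth derivative. This gives
$$\log(1+z)\leqslant\frac z{1+z}\psi(z),\qquad\psi(z):=1+\frac z6+\frac{2z}{3(2+z)}.$$
The function $\psi$ is concave and increasing.

Since $\rho\leqslant1$, the function $n(z)e^{z/\rho}\propto((1+z)e^{-z/\rho})^{p-1}$ is nonincreasing. So is $N(z)e^{z/\rho}=\int_0^\infty n(z+s)e^{(z+s)/\rho}e^{-s/\rho}\,\mathrm ds$. The probability density proportional to $zN(z)/(1+z)$ is therefore a nonincreasing multiple of $ze^{-z/\rho}$, and its mean is at most $2\rho$. By Jensen's inequality and (13), the right side of (16) is at least $1/\psi(\lambda+\lambda^2)$. Finally,
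$$1+\frac{2\lambda}3-\psi(\lambda+\lambda^2)=\frac{\lambda(1-\lambda)(2-\lambda+\lambda^2)}{6(2+\lambda+\lambda^2)}\geqslant0.$$
Together with (13), this yields $\mathrm d\log\gamma(\rho(\lambda))/\mathrm d\log\lambda\geqslant1$. Integrating up to $\lambda=1$, where $\rho=1$, proves the claim.

*Step 3: $R(\rho)/L(\lambda)\leqslant R(1)/L(1)$.* Since $R$ is increasing and $\rho\leqslant\lambda$, it suffices to show that $R(\lambda)/L(\lambda)$ increases on $(0,1]$. In this step, all functions are evaluated at $\lambda$. By (7),
$$f:=\frac{\lambda L'}L=p\Big(\frac1L-1+\lambda\Big),\qquad g:=\frac{\lambda R'}R=p\Big(\frac1R+1-\frac1\lambda\Big),$$
and so
$$\lambda f'=p\Big(\lambda-\frac fL\Big),\qquad\lambda g'=p\Big(\frac1\lambda-\frac gR\Big).$$
The function $f=p\lambda\,\mathbb E_L[1-u]$ is positive and increasing. Hence $(1-\lambda)L<1$ and $f\leqslant\lambda L$, which give $(1-\lambda)f<\lambda$.

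We have $f(0+)=0$, while (15) with $h=1$ gives $g\geqslant1$. Thus $g>f$ near $0$. At any $\lambda\in(0,1)$ with $g=f$, we would have $1/R-1/L=(1-\lambda)^2/\lambda$, and therefore
$$\lambda(g-f)'=p\,\frac{1-\lambda}\lambda\big(1+\lambda-(1-\lambda)f\big)>0.$$
This is impossible at the first zero of $g-f$. So $g>f$ on $(0,1)$, as required.

*Step 4: $\alpha(1)\leqslant\gamma(1)$.* This says that the probability that a gamma variable exceeds its mean is nondecreasing in the shape parameter. That fact is known (see [15]), and we include a short proof.

Let $u_-(s)<1<u_+(s)$ solve $u-1-\log u=s$. Then
$$L(1)=p\int_0^\infty\frac{e^{-ps}}{1-u_-(s)}\,\mathrm ds,\qquad R(1)=p\int_0^\infty\frac{e^{-ps}}{u_+(s)-1}\,\mathrm ds.$$
The inequality $1/u-u+2\log u\geqslant0$ on $(0,1]$ gives $u_+\leqslant1/u_-$. Since
$$\frac{\mathrm d}{\mathrm ds}\log|u_\pm-1|=\frac1{u_\pm+1/u_\pm-2},$$
the ratio $(1-u_-)/(u_+-1)$ is nonincreasing in $s$. Now $R(1)/L(1)$ is the mean of this ratio under the density proportional to $e^{-ps}/(1-u_-)$. It is therefore nondecreasing in $p$, which is the claim.

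To conclude, set $w:=R(\rho)/(L(\lambda)+R(\rho))$ and let $w_1$ be its value at $\lambda=1$. Step 3 gives $w\leqslant w_1$. By Steps 1, 2 and 4, the left side of (14) is
$$(1-w)\alpha(\lambda)+w\gamma(\rho)\leqslant\lambda\big[(1-w)\alpha(1)+w\gamma(1)\big]\leqslant\lambda\big[(1-w_1)\alpha(1)+w_1\gamma(1)\big].$$
Since $L(1)+R(1)=c_p$, the last expression equals $\lambda\,\partial_p\log c_p$. □

For rare events in the Gumbel domain of attraction, the new bounds lose nothing in the limit. The limit $B_p/P\to c_p$ used below is known (cf. [12,19]), and we give the short argument for completeness.

**Proposition 6** *Let $X\in\mathcal L$. Suppose there are $\sigma(x)>0$ such that $P(X;x+\sigma(x)y)/P(X;x)\to e^{-y}$ for all $y\in\mathbb R$ as $x\uparrow\operatorname{ess\,sup}[X]$. Then the bounds $A/c_r$ and $A/k_r(\hat m)$ in (10), and the right side of (2), all equal $(1+o(1))P(X;x)$.*

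*Proof* Let $S^x$ be the rescaled profile in the hypothesis. Rescaling does not change the minimum in (5), so a minimizer $t_x$ satisfies $F_p(S^x;t_x)\leqslant c_p$.

Monotonicity gives $F_p(S;t)\geqslant u^pS(t(u-1))$ for every $u>0$. The choices $u=1+1/t$ and $u=1/2$ show that $t_x$ eventually stays in a compact subset of $(0,\infty)$. Fatou's lemma along convergent subsequences then gives $\liminf F_p(S^x;t_x)\geqslant c_p$.

Thus $B_p/P\to c_p$ for every $p\geqslant1$. Consequently, $\hat m\to1$, and the right side of (2) divided by $P(X;x)$ tends to $e\,(e/c_p)^{1/(\log c_p-1)}=1$. □

*Remark 1* Some shape assumption is needed. Fix $p>1$, $A\in(0,1)$ and $K>0$. Let $X$ take the values $-1$, $1/M$ and $M$ with probabilities $1-A$, $A-KM^{-p}$ and $KM^{-p}$. Then $P(X;0)=A$. As $M\uparrow\infty$, we have $B_1(X;0)\to A$ and
$$B_p(X;0)\to\min_{a\geqslant0}\{A+Ka^p+(1-A)(1-a)_+^p\}.$$
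This limit takes every value in $(A,1)$ as $K$ varies. For general losses, a gap between $B_1$ and $B_p$ therefore forces no gap between $P$ and $B_1$. □

## 6 Example

For $r=1$ and $p=2$, Theorem 1 involves only (8) and
$$k_2(m)=\min_{t>0}\frac{2(e^t-1-t+mt+m^2)}{t^2}.$$
One finds $\lambda\in(0,1]$ such that $e^{-\lambda}k_2(1-(1-\lambda)e^\lambda)=\bar P_2^{\,2}/\bar P$ and concludes that
$$e^{-1}\bar P(X;x)\leqslant P(X;x)\leqslant e^{-\lambda}\bar P(X;x).$$
Table 1 applies this to the standard normal loss considered in [7, Sect. 5]. The last three columns use only the two buffered probabilities and log-concavity of the tail.

| $x$ | $P$ | $\bar P$ | $\bar P_2^{\,2}$ | Lower bound (10) | Upper bound (10) | Upper bound (2) |
|---|---|---|---|---|---|---|
| 1 | 0.159 | 0.381 | 0.462 | 0.140 | 0.183 | 0.203 |
| 2 | 0.0228 | 0.0580 | 0.0742 | 0.0213 | 0.0244 | 0.0259 |
| 3 | 0.00135 | 0.00353 | 0.00463 | 0.00130 | 0.00141 | 0.00146 |

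Table 1: Bounds for a standard normal loss, rounded to three significant digits.

At $x=3$, bPOE alone locates the failure probability within a factor of $2.72$. Adding the second order reduces this factor to about $1.08$. For $x=2$ and $x=3$, we have $\bar P\leqslant e^{-2}$, so Theorem 1(c) shows that no narrower interval can be deduced from the same information.

## 7 Application to Optimal Design

Let $Z\subseteq\mathbb R^d$ be a convex set of designs. Suppose that the loss $X(z)$ is convex in $z$ and belongs to $\mathcal L$ for every $z\in Z$. An example is $X(z)=\xi^\top z$, where $\xi$ has a log-concave density. General convex functions of $\xi$, such as the compliance in [7], need not belong to $\mathcal L$, so the assumption must be checked for such models.

By Proposition 1, the optimal risk $\inf_{z\in Z}\bar Q_p(X(z);\beta)$ is concave in $p$. When it is finite, each unit increase in the order therefore costs no more than the previous one. Theorem 2, in turn, yields convex constraints that guarantee a smaller failure probability than their bPOE level.

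**Proposition 7** *Under these assumptions, let $p>1$ and $0<A<A'<1$. Let $\ell$ be an affine function with $\ell(z)\leqslant\bar Q_p(X(z);1-(A')^{1/p})$ on $Z$. Then the set*
$$\{z\in Z:\ \bar Q_1(X(z);1-A)\leqslant x\leqslant\ell(z)\}\tag{17}$$
*is convex, and each of its points satisfies $P(X(z);x)\leqslant A\,(A/A')^{1/(\log c_p-1)}$.*

*Proof* The set is convex because $\bar Q_1(\cdot;1-A)$ is convex and monotonic. Let $z$ belong to it. If $x\geqslant\operatorname{ess\,sup}[X(z)]$, there is nothing to prove.

Otherwise, the first inequality in (17) gives $\bar P(X(z);x)\leqslant A<1$ by [7, Eq. (3)], so $x$ is admissible. The second inequality and (4) give $B_p(X(z);x)\geqslant A'$. Now apply (2). □

Every interior design $z_0$ for which $x$ is admissible lies in a set of the form (17). One takes $A$ and $A'$ to be its values of $B_1$ and $B_p$, and $\ell$ to be a supporting plane of the convex HMCR function at $z_0$. Thus one linear inequality, added to the usual bPOE constraint, extends the certificate (2) from $z_0$ to a convex set of designs. This does not conflict with the minimality results for bPOE in [10,11], which make no assumption on the shape of the tail.

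## 8 Conclusions

Each higher-moment buffered probability is more conservative than bPOE. For log-concave tails, however, the size of this excess reveals how conservative bPOE itself is. Two orders yield an upper bound on the failure probability that is best possible when $\bar P_r^{\,r}\leqslant e^{-p}$ and asymptotically exact in the Gumbel domain of attraction. The extremal losses have a single jump in their failure rate at the threshold.

Two questions remain open. We have not determined the sharp lower end point of (10) when $r>1$. We also do not know whether $\log B_p$ is concave as a function of $\log c_p$, which would extend (12) to arbitrary triples of orders.
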